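\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Iin}{I^{\mathrm{in}}}
\newcommand{\Iout}{I^{\mathrm{out}}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{Energy Drift of Symplectic Runge--Kutta Methods along Periodic Orbits with Unbalanced Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behavior of symplectic Runge--Kutta methods, and of the classical trapezoidal rule, on Hamiltonian systems with a continuous, piecewise smooth vector field. We assume a family of periodic orbits that cross the kinks transversally, whose period has a nonzero derivative with respect to the energy, and that are hyperbolic if there is more than one degree of freedom. Let $\kappa$ be the sum, over one period, of the jumps of the Hessian of the Hamiltonian in the direction of motion. Suppose that $\kappa\neq0$. We prove that for every sufficiently small step size $h$ and a suitable initial value, the numerical energy follows any prescribed curve of slope at most $h^{12}$ in a compact energy range of the family, up to an error $\cO(h^{1/4})$. Thus energy errors of order one arise in polynomial time, whatever the order of the method. With one degree of freedom, no invariant curve survives along the family. The condition $\kappa\ne0$ is generic and cannot be dropped. It excludes piecewise linear systems and oscillations in a one-dimensional potential well.
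\end{abstract}

\noindent
{\bf Keywords} Lipschitz Continuity, Nonsmooth, Symplectic Integration, Trapezoidal Rule, Energy Drift, Converse KAM Theory, Twist Maps

\section{Introduction}
Splines, cutoffs and penalty terms often produce Hamiltonians $H$ that are only once continuously differentiable. The right hand side of
\begin{equation}\label{ode}
\dot z=X(z),\qquad z=(q,p)\in\R^{2d},\qquad X=(H_p,-H_q),
\end{equation}
is then Lipschitz continuous but has kinks. Such systems are routinely integrated with symplectic methods, whose reputation rests on two results for analytic $H$. The energy error stays small for times $e^{c/h}$ as long as the solution remains in a compact set \cite{BG,HLW}. Moreover, most invariant tori of a nondegenerate integrable system persist under discretization \cite{Shang}, which for $d=1$ bounds the energy error forever.

Griewank, Hasenfelder, Radons and Streubel \cite{GHRS} observed that the classical trapezoidal rule, which is conjugate to a symplectic method, changes the energy when it passes a kink. They showed that a generalized rule avoids this for piecewise linear systems. Their experiment leaves a basic question open. Do the small errors made at the kinks stay bounded, as they do in the smooth theory, or can they add up?

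We show that they can add up, for one fixed Hamiltonian and every small step size. The key idea is that a Runge--Kutta method sees the kinks only through its stage values. Trajectories whose stages lie on the same sides of all kinks are moved by the same \textbf{smooth} map. This map omits the contribution of the kinks to the bending of curves, and the omission is measured by a number $\kappa$ that does not tend to zero with $h$. If $\kappa\ne0$, three such trajectories cannot keep their order for long unless they are extremely close. Under the assumptions (A1)--(A3) below (hyperbolicity if $d\ge2$, varying period, and $\kappa\ne0$) this has three consequences:
\begin{itemize}
\item Some numerical trajectories reach an energy error of order one within time $\cO(h^{-12})$, for every symplectic Runge--Kutta method.
\item The numerical energy can be made to follow any sufficiently slow curve by the choice of the initial value alone.
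\item For $d=1$ all invariant curves along the family of orbits are destroyed.
\end{itemize}

The closest earlier work concerns planar maps. H\'enon and Wisdom \cite{HW} found, by experiment and heuristic argument, that invariant curves generally break where the derivative of the map jumps, unless two jumps cancel. Bullett \cite{Bullett} proved that they do survive for special parameters of the piecewise linear standard map, and Chirikov and Vecheslavov \cite{CV} studied the resulting diffusion numerically. Hubacher \cite{Hub} and Boyland \cite{Boy} excluded invariant curves near the boundary of billiard and dual billiard tables with discontinuous curvature. There the jump is large compared with the twist. Other classical converse KAM results treat large perturbations \cite{MP}, or perturbations designed for the purpose \cite{Her}. In our problem the perturbation is given, and its Lipschitz constant per revolution is only $\cO(h)$.

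\subsection*{Content and Structure}
Section 2 fixes the class of systems and states the theorem. Section 3 reduces the numerical method to a twist map. The central estimate, which rules out long ordered families of trajectories, is proved in Section 4. Section 5 uses it to construct the drifting trajectories. Examples follow in Section 6, and the last section lists what remains open.

\section{Piecewise Smooth Model}
Smooth means $C^\infty$, and some components of $q$ may be angles. We write $\omega=\sum\mathrm dq_i\wedge\mathrm dp_i$, so that $\omega(X,\cdot)=\mathrm dH$, and $\varphi_t$ for the flow of \eqref{ode}.

\begin{defi}
Let $H$ be of class $C^1$. Let $\Gamma_E\subset\{H=E\}$, with $E$ in an open interval, be a continuous family of periodic orbits with periods $T(E)$. We call it a {\bf kinked family} if there are disjoint smooth hypersurfaces $\Sigma_1,\dots,\Sigma_m$ with two properties. Each $\Gamma_E$ crosses each $\Sigma_i$ once, and transversally. On each of the {\bf sectors} into which the $\Sigma_i$ cut a neighborhood of the family, $H$ is smooth and extends smoothly beyond both ends.
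\end{defi}
If the orbits meet the same kink several times, its pieces count as different $\Sigma_i$.

\begin{defi}
Let $H^-$ and $H^+$ be the smooth pieces before and after a crossing. The {\bf imbalance} of $\Gamma_E$ is
\[
\kappa(E)=\sum_{i=1}^m\bigl(D^2H^+-D^2H^-\bigr)[X,X]\Big|_{\Gamma_E\cap\Sigma_i}\;.
\]
\end{defi}
We make the following assumptions for all $E$.
\begin{itemize}
\item[(A1)] Apart from the double multiplier $1$, the orbit $\Gamma_E$ has no Floquet multiplier of modulus one. For $d=1$ this is no restriction.
\item[(A2)] $T'(E)\neq0$.
\item[(A3)] $\kappa(E)\neq0$.
\end{itemize}

By a {\bf symplectic Runge--Kutta method} we mean a possibly partitioned scheme with $r$ stages $Z_i=(Q_i,P_i)$ and slopes $(k_i,l_i)=X(Z_i)$,
\begin{align*}
Q_i&=q+h\sum_ja_{ij}k_j\,,& P_i&=p+h\sum_j\hat a_{ij}l_j\,,\\
\hat q&=q+h\sum_ib_ik_i\,,& \hat p&=p+h\sum_ib_il_i\,,
\end{align*}
where $\sum b_i=1$ and $b_i\hat a_{ij}+b_ja_{ji}=b_ib_j$. This includes the St\"ormer--Verlet method, the midpoint rule, the Gauss methods and their compositions. Substituting $p=P_i-h\sum\hat a_{ij}l_j$ and $q=Q_i-h\sum a_{ij}k_j$ gives the known identity (cf.\ \cite[Sec.~VI.5]{HLW})
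\begin{equation}\label{exact}
\hat p\cdot\mathrm d\hat q-p\cdot\mathrm dq
=h\sum_ib_i(P_i\cdot\mathrm dk_i+l_i\cdot\mathrm dQ_i)
=\mathrm d\Bigl(h\sum_ib_i\bigl(P_i\cdot k_i-H(Z_i)\bigr)\Bigr).
\end{equation}
It holds almost everywhere along Lipschitz curves, so the method preserves $\oint p\cdot\mathrm dq$ on Lipschitz loops. It also holds if each stage uses a different smooth Hamiltonian.

\subsection*{Drift results}
\begin{theorem}\label{main}
Let a kinked family satisfy (A1)--(A3), and let $[E_1,E_2]$ be a compact interval of its energies. Fix a symplectic Runge--Kutta method or the classical trapezoidal rule. Then there are $h_0,C>0$ with the following property. For every $0<h<h_0$ and every function $e:[0,\infty)\to[E_1,E_2]$ with Lipschitz constant at most $h^{12}$, there is a numerical trajectory $(z_n)$ that stays within $Ch$ of the family and satisfies
\[
|H(z_n)-e(nh)|\le Ch^{1/4}\qquad\text{for all }n\ge0\,.
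\]
\end{theorem}

\begin{corollary}
Under the same assumptions, for all small $h$, some numerical trajectory passes from $H<E_1$ to $H>E_2$ in time $\cO(h^{-12})$, and another one passes in the opposite direction. If $d=1$, the method has no invariant closed curve that winds around the annulus between $\Gamma_{E_1}$ and $\Gamma_{E_2}$.
\end{corollary}
\begin{proof}
Apply the theorem to a slightly larger interval, with $e$ running from one end to the other at slope $\pm h^{12}$. For $d=1$ such a trajectory could not cross an invariant curve.
\end{proof}

If $(y_n)$ is a trajectory of the midpoint rule, then $z_n=(y_n+y_{n+1})/2=y_n+\cO(h)$ is a trajectory of the trapezoidal rule. It therefore suffices to prove Theorem \ref{main} for symplectic methods.

\section{Reduction to a Twist Map}
From now on $h$ is sufficiently small. The positive constants $c,C$, and those implied by $\cO$, do not depend on $h$.

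Since $X$ is continuous and the crossings are transversal, $\varphi_t$ is continuously differentiable near the family. Its derivative solves the variational equation and is Lipschitz in $(t,z)$ for bounded $t$. The transition maps between the $\Sigma_i$ are smooth. By (A1) and the implicit function theorem, $z(E)=\Gamma_E\cap\Sigma_1$, $T(E)$ and $\kappa(E)$ are smooth.

Define the action $I$ by $\mathrm dI=\pm2T\dd E$. By (A2) the sign can be chosen so that $\nu=1/(2T)$ satisfies $\nu'(I)>0$. Put
\[
\iota(x)=\varphi_{2Ts}(z(E)),\qquad x=(s,I)\,.
\]
Then $\iota$ is of class $C^{1,1}$, has period $1$ in $s$, and satisfies $\partial_s\iota=2TX$ and $\iota^*\omega=\pm\mathrm ds\wedge\mathrm dI$. Let $\cJ_0\ni0$ be the interval of actions that corresponds to $[E_1,E_2]$. Choose compact intervals $\cJ_1,\cJ$ of actions with $\cJ_0\subset\operatorname{int}\cJ_1$ and $\cJ_1\subset\operatorname{int}\cJ$.

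The stable and unstable spaces of the orbits depend on $x$ in a Lipschitz way and are $\omega$-orthogonal to $\partial_s\iota$ and $\partial_I\iota$. One period of $s$ covers each orbit twice, so both bundles are orientable and hence have periodic Lipschitz frames. We collect these in a matrix $L(x)$, which is absent for $d=1$. For $S>0$ we have $\varphi_S\circ\iota=\iota\circ F_*$ with $F_*(s,I)=(s+S\nu(I),I)$. In the frames $P=(\partial_s\iota,\partial_I\iota,L)$ the derivative $D\varphi_S$ becomes
\begin{equation}\label{blocks}
A(x)=\operatorname{diag}\left(\begin{pmatrix}1&S\nu'(I)\\0&1\end{pmatrix},\,B^-(x),\,B^+(x)\right),
\end{equation}
where $B^-$ and $(B^+)^{-1}$ are exponentially small in $S$.

\subsection*{Frozen maps}
Let $\Phi$ consist of $M=\lfloor S/h\rfloor$ numerical steps. On the universal cover we number the half-open sectors by consecutive integers in the direction of motion. The {\bf word} $\sigma$ of a point $z$ lists the sector numbers of the $rM$ stage values that occur in computing $\Phi(z)$. The {\bf frozen map} $\Phi_\sigma$ uses, at each stage, the smooth piece of $H$ named in $\sigma$, regardless of the initial value.

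\begin{lemma}\label{frozen}
Fix $S$. Let $z$ be within $\cO(\sqrt h)$ of $\iota(\R\times\cJ)$ and have the word $\sigma$. On a ball of fixed radius about $z$, the map $\Phi_\sigma$ is symplectic and its derivatives up to order three are bounded uniformly in $h$. At $z$, the frozen stages of step $n$ agree with $\varphi_{nh}$ up to $\cO(h)$ in value and first derivative, and so does $\Phi_\sigma$ with $\varphi_S$. Moreover, at $z$,
\begin{equation}\label{cubic}
\omega\bigl(D\Phi_\sigma X,\,D^2\Phi_\sigma[X,X]\bigr)=-\int_0^SD^3H[X,X,X](\varphi_t(z))\dd t+\cO(h)\,,
\end{equation}
where $D^3H$ is the ordinary derivative inside the sectors.
\end{lemma}
\begin{proof}
Symplecticity follows from \eqref{exact}. Each frozen step differs from the identity by $\cO(h)$ in $C^3$, which gives the bounds. Since $X$ is Lipschitz, the stage values of step $n$ are $\varphi_{nh}(z)+\cO(h)$. By transversality, all but $\cO(1)$ of the steps use only the piece of $H$ that is active at $\varphi_{nh}(z)$. Such a step equals $\mathrm{id}+hX+\cO(h^2)$ in $C^2$, with $X$ the field of that piece. By the discrete Gronwall inequality the first and second variations are therefore approximated up to $\cO(h)$ by the solutions of
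\[
\dot v=DX\,v,\qquad\dot u=DX\,u+D^2X[v,v],\qquad u(0)=0\,,
\]
with piecewise continuous coefficients. For $v(0)=X(z)$ we have $v(t)=X(\varphi_t(z))$. Since $\frac{\mathrm d}{\mathrm dt}\omega(v,u)=-D^3H[v,v,v]$, this proves \eqref{cubic}.
\end{proof}

The map $\Phi$ and its stage values are Lipschitz, and at each point they coincide with one of finitely many frozen maps. Along any Lipschitz curve their derivatives are thus almost everywhere the frozen ones.

Inside a sector we have $D^2H[X,DX\,X]=\omega(DX\,X,DX\,X)=0$, and hence
\begin{equation}\label{primitive}
\frac{\mathrm d}{\mathrm dt}D^2H[X,X]=D^3H[X,X,X]\,.
\end{equation}
For $z\in\Gamma_E$ the main term of \eqref{cubic} therefore differs from $S\kappa(E)/T(E)$ by an amount that is bounded independently of $S$. This is where (A3) enters. We now fix $S>2\max T$ so large that
\begin{itemize}
\item the quantity \eqref{cubic} has a fixed sign and modulus at least $1$,
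\item $\|B^-\|,\|(B^+)^{-1}\|\le1/(8\lambda)$, where $\lambda\ge1$ is a Lipschitz constant of $F_*^{\pm1}$.
\end{itemize}
The second requirement can be met because $\lambda$ grows only linearly in $S$.

\subsection*{Invariant cylinder}
The next lemma is a Lipschitz version of the persistence of normally hyperbolic manifolds \cite{HPS}. We prove it by Perron's method.

\begin{lemma}\label{cylinder}
There are a map $j:\R\times\cJ\to\R^{2d}$ and an injective map $F:\R\times\cJ\to\R^2$ such that $\Phi(j(x))=j(F(x))$ whenever $F(x)\in\R\times\cJ$. The differences $j-\iota$ and $F-F_*$ have period $1$ in $s$, size $\cO(h)$ and Lipschitz constant $\cO(\sqrt h)$.
\end{lemma}
\begin{proof}
The map $(x,w)\mapsto\iota(x)+L(x)w$, with $w=(w^-,w^+)$, has derivative $P(x)+\cO(|w|)$ almost everywhere and so provides local bi-Lipschitz coordinates. By Lemma \ref{frozen}, for $|w|\le\sqrt h$ the map $\Phi$ takes the form
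\[
(x,w)\mapsto\bigl(F_*(x),\,B^-(x)w^-,\,B^+(x)w^+\bigr)+R(x,w)\,,
\]
where $R=(R^0,R^-,R^+)$ satisfies $R(x,0)=\cO(h)$ and has Lipschitz constant $\cO(\sqrt h)$. Extend $\nu$, $B^\pm$ and $R$ to all $I$ by replacing $I$ with the nearest point of $\cJ$.

Given $x_0$ and a sequence $(w_n)_{n\in\Z}$ with $|w_n|\le\sqrt h$, solve $x_{n+1}=F_*(x_n)+R^0(x_n,w_n)$ in both directions and put
\begin{align*}
\hat w^-_{n+1}&=B^-(x_n)w_n^-+R^-(x_n,w_n)\,,\\
\hat w^+_n&=B^+(x_n)^{-1}\bigl(w^+_{n+1}-R^+(x_n,w_n)\bigr).
\end{align*}
Then $\sup|\hat w_n|\le\frac14\sup|w_n|+Ch$. In the norm $\|w\|=\sup(2\lambda)^{-|n|}|w_n|$, the differences between two sets of data satisfy
\[
\|\delta x\|\le|\delta x_0|+C\sqrt h\,\|\delta w\|,\qquad
\|\delta\hat w\|\le\tfrac12\|\delta w\|+C\sqrt h\,|\delta x_0|\,.
\]
So there is a unique fixed point. Its entry $w_0=\psi(x_0)$ is $\cO(h)$ and has Lipschitz constant $\cO(\sqrt h)$. By uniqueness $\psi$ is periodic and its graph is invariant. Take $j=\iota+L\psi$ and $F(x)=F_*(x)+R^0(x,\psi(x))$.
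\end{proof}

\subsection*{Generating function}
Let $\cD=\{(s,s'):s'-s\in S\nu(\cJ_1)\}$. By Lemma \ref{cylinder}, each $(s,s')\in\cD$ determines unique numbers $\Iout,\Iin$ with $F(s,\Iout)=(s',\Iin)$. Both are Lipschitz in $(s,s')$ and equal $(S\nu)^{-1}(s'-s)+\cO(h)$. Moreover, $\Iout$ is strictly increasing in $s'$.

We have $j^*\omega=\pm f\dd s\wedge\mathrm dI$ with a measurable periodic density $f$ that takes values in $[\frac12,2]$. Put $\mu(s,I)=\int_0^If(s,J)\dd J$. Let $\cL_*$ be a function with $\cL_*'(S\nu(I))=I$. It is smooth and strongly convex.

\begin{lemma}\label{generating}
There is a Lipschitz function $\cL$ on $\cD$ with
\[
\cL(s+1,s'+1)=\cL(s,s'),\qquad\cL(s,s')=\cL_*(s'-s)+\cO(h)\,,
\]
such that, almost everywhere on every line parallel to the respective axis,
\begin{equation}\label{partials}
\partial_s\cL=-\mu(s,\Iout),\qquad\partial_{s'}\cL=\mu(s',\Iin)\,.
\end{equation}
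\end{lemma}
\begin{proof}
For a Lipschitz path $\gamma$ put $\cA(\gamma)=\int_\gamma\mu\dd s$. Suppose that $\gamma$ is closed modulo $s\mapsto s+1$. By Stokes' theorem, which extends to Lipschitz maps by smoothing, $\cA(\gamma)$ equals $\pm\oint_{j\circ\gamma}p\cdot\mathrm dq$ plus a fixed multiple of the winding number. Hence \eqref{exact} gives $\cA(F\circ\gamma)=\cA(\gamma)$.

We may therefore define $\cL(s,s')=\cA(F\circ\gamma)-\cA(\gamma)$, where $\gamma$ is any path from $(0,0)$ to $(s,\Iout)$, and this function is periodic. Since $\cA$ vanishes on vertical segments, extending $\gamma$ so that $F\circ\gamma$ or $\gamma$ moves vertically gives \eqref{partials}.

Closing a path of bounded length with two verticals and the axis $I=0$, and using $j=\iota+\cO(h)$, we get $\cA(\gamma)=\int_\gamma I\dd s+\cO(h)$. With $F=F_*+\cO(h)$ this yields $\cL=\int_0^{\Iout}I\,S\nu'(I)\dd I+\cO(h)$, which is the stated approximation for a suitable additive constant in $\cL_*$.
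\end{proof}

\section{Ordered Families}
Let $\eta>0$ be a small and $C_0$ a large constant, both chosen in the proof below. Put
\begin{equation}\label{scales}
N=\lceil C_0h^{-3/2}\rceil,\qquad\rho=\frac1{30\,mrMN}\,.
\end{equation}

\begin{defi}
A {\bf broken orbit} is a sequence $x_n=(s_n,I_n)\in\R\times\cJ$, $|n|\le3N$, with $x_{n+1}=F(x_n)$ for $n\ne-1$, such that $x_0$ and $F(x_{-1})\in\R\times\cJ$ differ only in $I$, and by at most $\eta\rho^2$. An {\bf ordered family} consists of broken orbits $x^i$, $i\in\Z$, with
\[
s^i_0=i\rho,\qquad s_n^i\le s_n^{i+1},\qquad x_n^{i+1/\rho}=x^i_n+(1,0)\,.
\]
\end{defi}
An invariant graph of $F$ would provide such a family. The following is thus a quantitative converse KAM statement.

\begin{proposition}\label{core}
If $\eta$ is small and $C_0$ is large, there is no ordered family for small $h$.
\end{proposition}
\begin{proof}
Suppose that there is one. Constants do not depend on $\eta$ or $C_0$ unless we say so, and $h$ is small in terms of both.

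\emph{Step 1: neighbors differ almost horizontally.} Let $\delta x_n=x_n^{i+1}-x_n^i$. This is nonzero, because $F$ is injective and $\delta s_0=\rho$. We claim that
\begin{equation}\label{slope}
|\delta I_n|\le\eta\,\delta s_n\qquad\text{for }|n|\le2N\,.
\end{equation}
Fix an integer $k$ with $kS\min\nu'\ge2/\eta$. Then
\[
\delta s_{n\pm k}=\delta s_n\pm kS\bigl(\nu(I_n^{i+1})-\nu(I^i_n)\bigr)+\cO(\sqrt h\,|\delta x_n|)\,,
\]
with a constant depending on $k$. The error term covers the break, since the break matters only for $|n|\le k$, where $|\delta x_n|$ is at least a constant multiple of $\rho$. If \eqref{slope} failed, one of $\delta s_{n\pm k}$ would be negative.

\emph{Step 2: three neighbors have the same words.} Let $|n|\le2N$ and let $x$ move along the segment from $x_n^i$ to $x_n^{i+1}$, parametrized by $s$. By \eqref{slope}, the point $j(x)$ has velocity $2TX+\cO(\eta)$. The flow maps $X$ to $X$, so by Lemma \ref{frozen} each stage value also moves with velocity $2TX+\cO(\eta)$, where $X$ is taken at that stage value. For small $\eta$ it can cross kinks only in the forward direction.

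Each letter of the word of $j(x_n^i)$ is therefore nondecreasing in $i$. It increases by $2m$ when $i$ increases by $1/\rho$. So among the $1/\rho$ neighboring pairs in one period, at most $2mrM(4N+1)<1/(2\rho)$ have different words at some $|n|\le2N$. Hence there are three consecutive broken orbits whose words agree for all these $n$. Denote their images under $j$ by $z_n^0,z_n^1,z_n^2$.

For each $n$ these three points are within $\cO(h)$ of each other. Indeed, as $S>2T$, each of them has a stage value that lies at most $\cO(h)$ before a kink, and a longer forward motion would change its sector.

\emph{Step 3: the two chords.} Put $\zeta_n=z_n^1-z_n^0$ and $\tilde\zeta_n=z_n^2-z_n^1$. Let $P_n$ be the frame $P$ at the middle orbit. By \eqref{slope},
\[
\zeta_n=\xi_nP_n\binom1{\pi_n},\qquad\tilde\zeta_n=\tilde\xi_nP_n\binom1{\tilde\pi_n},
\]
where $\pi_n,\tilde\pi_n=\cO(\eta)$, and the numbers $\xi_n,\tilde\xi_n>0$ equal the respective $\delta s_n$ up to a factor $1+\cO(\eta)$. Define
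\[
\ell_n=\xi_n+\tilde\xi_n,\qquad
\Delta_n=\pi_n-\tilde\pi_n=(\Delta^I_n,\Delta_n^-,\Delta_n^+),\qquad
W_n=\omega(\zeta_n,\tilde\zeta_n)\,.
\]
At time $n$ all three points are moved by the same frozen map. We expand it at $z_n^1$. With $Y=2TX$ and $U=\frac12D^2\Phi_\sigma[Y,Y]$ this gives
\begin{equation}\label{taylor}
\begin{aligned}
\zeta_{n+1}&=D\Phi_\sigma\zeta_n-\xi_n^2\bigl(U+\cO(\eta)\bigr),\\
\tilde\zeta_{n+1}&=D\Phi_\sigma\tilde\zeta_n+\tilde\xi_n^2\bigl(U+\cO(\eta)\bigr).
\end{aligned}
\end{equation}
The error terms include the breaks, since $\xi_{-1}$ and $\tilde\xi_{-1}$ are comparable to $\rho$. As $D\Phi_\sigma$ is symplectic,
\begin{equation}\label{bend}
W_{n+1}-W_n=\xi_n\tilde\xi_n\ell_n\bigl(\omega(D\Phi_\sigma Y,U)+\cO(\eta)\bigr).
\end{equation}
By our choice of $S$, the last factor has a fixed sign and is bounded away from zero.

In the frames $P_n,P_{n+1}$ the matrix of $D\Phi_\sigma$ is \eqref{blocks} up to $\cO(\eta)$. Hence $\xi_{n+1}/\xi_n$ and $\tilde\xi_{n+1}/\tilde\xi_n$ are $1+\cO(\eta)$. Normalizing the two lines of \eqref{taylor} and subtracting, we obtain
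\begin{align}
\frac{\xi_{n+1}}{\xi_n}-\frac{\tilde\xi_{n+1}}{\tilde\xi_n}&=S\nu'\,\Delta^I_n+\cO(\eta|\Delta_n|+\ell_n)\,,\label{ratio}\\
\Delta_{n+1}&=\operatorname{diag}(1,B^-,B^+)\,\Delta_n+\cO(\eta|\Delta_n|+\ell_n)\,.\label{delta}
\end{align}
Since $\partial_s\iota$ is $\omega$-orthogonal to the columns of $L$, we also have
\begin{equation}\label{theta}
\theta_n:=\frac{W_n}{\xi_n\tilde\xi_n}=\mp\Delta_n^I+\cO(\eta|\Delta_n|)\,.
\end{equation}

For $d\ge2$ we must control $\Delta^\pm$. Let $C'$ be a large constant and suppose that
\[
|\Delta_n^+|\ge\max(|\Delta^-_n|,|\Delta^I_n|,C'\ell_n)
\]
for some $|n|\le N$. By \eqref{delta} the same then holds at $n+1$, and $|\Delta^+_{n+1}|\ge3|\Delta^+_n|$. Since $\ell_n\ge2^{-N}\rho$, we get $|\Delta^+_{n+N}|\ge(3/2)^N\rho$. For small $h$ this contradicts $\Delta_{n+N}=\cO(\eta)$. The same argument applies to $\Delta^-$ backward in time. Thus
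\[
|\Delta_n|\le C(|\Delta^I_n|+\ell_n)\qquad\text{for }|n|\le N\,.
\]

\emph{Step 4: a superlinear inequality.} Changing the sign of $W$ and $\theta$ if necessary, we get from \eqref{bend}
\[
W_{n+1}-W_n\ge c\,\xi_n\tilde\xi_n\ell_n\,.
\]
This is symmetric in $\xi$ and $\tilde\xi$. Exchanging their names if necessary, we get from \eqref{ratio} and \eqref{theta}, for $|n|\le N$,
\[
\theta_n\left(\frac{\xi_{n+1}}{\xi_n}-\frac{\tilde\xi_{n+1}}{\tilde\xi_n}\right)\ge c\,\theta_n^2-C|\theta_n|\ell_n\,.
\]
Now consider $G_n=W_n\xi_n/\tilde\xi_n=\theta_n\xi_n^2$. We have
\begin{align*}
G_{n+1}-G_n&=(W_{n+1}-W_n)\frac{\xi_{n+1}}{\tilde\xi_{n+1}}
+\xi_n^2\,\frac{\tilde\xi_n}{\tilde\xi_{n+1}}\,\theta_n\left(\frac{\xi_{n+1}}{\xi_n}-\frac{\tilde\xi_{n+1}}{\tilde\xi_n}\right)\\
&\ge\xi_n^2\bigl(c\,\ell_n+c\,\theta_n^2-C|\theta_n|\ell_n\bigr).
\end{align*}
Since $\theta_n=\cO(\eta)$, the first term absorbs the last one for small $\eta$. Bounding a sum from below by a weighted geometric mean, we arrive at
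\begin{equation}\label{blowup}
G_{n+1}-G_n\ \ge\ c\left(\xi_n^3+\frac{G_n^2}{\xi_n^2}\right)\ \ge\ c\,|G_n|^{6/5}\,.
\end{equation}

As in the Keller--Osserman estimates \cite{Keller}, such an inequality gives a bound in the middle of the interval. Note that $|G_n|\le1$. If $G_1>0$, then $G_n^{-1/5}$ decreases by at least a fixed amount in each of the next $N-1$ steps, so $G_1\le CN^{-5}$. If $G_0<0$, the same holds for $|G_n|^{-1/5}$ backward in time, so $G_0\ge-CN^{-5}$. Hence \eqref{blowup} at $n=0$ gives $\rho^3\le CN^{-5}$. Since $\rho\ge ch/N$, this means $N^2\le Ch^{-3}$, which contradicts \eqref{scales} for large $C_0$.
\end{proof}

\section{Construction of Drifting Trajectories}
We turn Proposition \ref{core} into motion by Mather's method of changing the cohomology class inside a gap \cite{Mather}, in the form given to it by Bernard \cite{Bernard}. The ordering properties of minimizers are classical \cite{Bangert}. What has to be added is an estimate of the speed.

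Set $\cL=+\infty$ outside $\cD$. By \eqref{partials} and the monotonicity of $\Iout$,
\begin{equation}\label{submod}
\cL(s,s')+\cL(t,t')\le\cL(s,t')+\cL(t,s')\qquad\text{for }s\le t,\ s'\le t'.
\end{equation}
Let $K=3N+1$, and let $\cL_K(s,y)$ be the minimum of $\sum\cL(s_n,s_{n+1})$ over all sequences with $s_0=s$ and $s_K=y$. Replacing two sequences by their pointwise minimum and maximum shows that $\cL_K$ also satisfies \eqref{submod}. It shows as well that there is a pointwise largest minimizing sequence, and that this sequence is nondecreasing in $s$ and $y$.

We say that $u:\R\to\R$ has {\bf class} $\alpha$ if it is lower semicontinuous and $u(s)-\alpha s$ has period $1$. The oscillation of this periodic function is denoted by $\operatorname{osc}u$. The operator
\[
\cT u(s')=\min_s\bigl(u(s)+\cL(s,s')\bigr)
\]
preserves the class.

\begin{lemma}\label{confine}
There is a constant $C_1$ such that the following holds for all $u$ of class $\alpha\in\cJ_0$.
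\begin{itemize}
\item[(i)] $\operatorname{osc}\cT^nu\le C_1\sqrt h$ for $n\ge h^{-1/2}$.
\item[(ii)] Let $\operatorname{osc}u\le2C_1\sqrt h$ and $u(s_0)+\sum_{i<n}\cL(s_i,s_{i+1})\le\cT^nu(s_n)+\sqrt h$. Then $\Iout,\Iin=\alpha+\cO(h^{1/4})$ at every step. In particular all $(s_i,s_{i+1})$ keep a fixed distance from the boundary of $\cD$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $k=\lceil h^{-1/2}\rceil$. It suffices to treat $n=k$. The function $\cL_*(v)-\alpha v$ attains its minimum $\beta$ at $v=S\nu(\alpha)$. Hence
\[
\cT^ku(y)-\alpha y\ge\min_s\,(u(s)-\alpha s)+k\beta-Ckh\,.
\]
Conversely, $y$ can be reached from a minimum point of $u(s)-\alpha s$ by $k$ equal steps of length within $1/k$ of $S\nu(\alpha)$. This gives the opposite inequality with error $C/k+Ckh$.

(ii) One application of $\cT$ increases the oscillation by at most $Ch$. With (i) we get $\operatorname{osc}\cT^iu=\cO(\sqrt h)$ for all $i$. The numbers $\cT^iu(s_i)+\cL(s_i,s_{i+1})-\cT^{i+1}u(s_{i+1})$ are nonnegative and have sum at most $\sqrt h$. So each step $v=s_{i+1}-s_i$ satisfies $\cL_*(v)-\alpha v\le\beta+\cO(\sqrt h)$. Strong convexity gives $v=S\nu(\alpha)+\cO(h^{1/4})$.
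\end{proof}

Consider two consecutive steps $s_{-1},s_0,s_1$ of this kind. Let $J=|\Iin(s_{-1},s_0)-\Iout(s_0,s_1)|$ be their mismatch and put $g(t)=\cL(s_{-1},t)+\cL(t,s_1)$. By \eqref{partials}, for one of the two signs and all $\tau>0$ below a fixed bound,
\begin{equation}\label{match}
g(s_0\pm\tau)\le g(s_0)-\tfrac12J\tau+C\tau^2\,.
\end{equation}
If $s_0$ is a local minimum of $g$, then $J=0$, and the two steps belong to one orbit of $F$. If $g\ge g(s_0)-\delta$ with $\delta$ small, then $J\le C\sqrt\delta$. We fix
\[
\delta=c\,\eta^2\rho^4
\]
with $c$ so small that this implies $J\le\eta\rho^2$. By \eqref{scales}, $\delta$ is comparable to $h^{10}$.

\begin{lemma}\label{gap}
Let $u$ have class $\alpha\in\cJ_0$ and $\operatorname{osc}u\le2C_1\sqrt h$, and put $v=\cT^Ku$. Then there is a point $s_*$ with the following property. For every $y$ with $\cL_K(s_*,y)<\infty$ there is a $t$ with $|t-s_*|\le1$ and
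\[
v(t)+\cL_K(t,y)<v(s_*)+\cL_K(s_*,y)-\delta\,.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{confine} the minimizing sequences stay away from the boundary of $\cD$, so $v$ and $\cT^Kv$ are continuous. Let $t(y)$ be the least minimizer of $v+\cL_K(\cdot,y)$. By \eqref{submod} it is nondecreasing, and $t(y+1)=t(y)+1$. Put $y(s)=\sup\{y:t(y)\le s\}$. The one-sided limits $s^-,s^+$ of $t$ at $y(s)$ both minimize $v+\cL_K(\cdot,y(s))$, and
\[
s^-\le s\le s^+\le s^-+1\,.
\]
Define the excess $D(s)=v(s)+\cL_K(s,y(s))-\cT^Kv(y(s))\ge0$.

Suppose that $D\le\delta$ everywhere. Through each $s_0=s$ we construct a sequence $s_{-K},\dots,s_K$. Going backward, we choose at each step the largest minimizer in the recursion $v=\cT^Ku$. Going forward, we take the largest minimizing sequence from $s$ to $y(s)$. By \eqref{submod} every $s_n$ is nondecreasing in $s$, and the construction commutes with $s\mapsto s+1$. Lemma \ref{confine}(ii) applies to both halves, and by \eqref{match} both are orbits of $F$. For $t$ near $s$ we have
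\[
\cT^Kv(y(s))\le v(t)+\cL_K(t,y(s))\le v(s)+\cL_K(s,y(s))+g(t)-g(s)\,,
\]
so $g(t)\ge g(s)-\delta$. The mismatch at $n=0$ is therefore at most $\eta\rho^2$. Taking $s=i\rho$ we obtain an ordered family, contrary to Proposition \ref{core}.

Hence $D(s_*)>\delta$ for some $s_*$. For $y=y(s_*)$ the asserted inequality holds with both $t=s_*^-$ and $t=s_*^+$. By \eqref{submod} for $\cL_K$, it persists with $t=s_*^+$ for larger $y$, and with $t=s_*^-$ for smaller $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\alpha_k\in\cJ_0$ be the action that corresponds to the energy $e(kKMh)$. For small $h$,
\[
|\alpha_{k+1}-\alpha_k|\le CKh^{12}\le Ch^{21/2}\le\delta\,.
\]
We define functions $u_k$ of class $\alpha_k$ with $\operatorname{osc}u_k\le2C_1\sqrt h$, starting from $u_0(s)=\alpha_0s$. Given $u_k$, let $v=\cT^Ku_k$, take $s_*$ from Lemma \ref{gap}, and add a staircase:
\[
u_{k+1}(s)=v(s)+|\alpha_{k+1}-\alpha_k|\,\bigl\lceil\pm(s-s_*)\bigr\rceil\,,
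\]
where $\pm$ is the sign of $\alpha_{k+1}-\alpha_k$. This function is lower semicontinuous, has class $\alpha_{k+1}$, and has oscillation at most $C_1\sqrt h+\delta$.

The staircase vanishes at $s_*$ and is at most $\delta$ on $[s_*-1,s_*+1]$. By Lemma \ref{gap} and periodicity, no point of $s_*+\Z$ minimizes $u_{k+1}+\cL_K(\cdot,y)$, whatever $y$ is. So the staircase is locally constant at every such minimizer.

Fix $k$ and any end point. Trace minimizers backward through $\cT^Ku_k$, then through $\cT^Ku_{k-1}$, and so on down to $u_0$. Every interior point $s_n$ of the resulting sequence is a local minimum of $\cL(s_{n-1},\cdot)+\cL(\cdot,s_{n+1})$. By the previous paragraph this includes the times at which a staircase was added. By \eqref{match} the sequence therefore comes from a true orbit $(x_n)$ of $F$. By Lemma \ref{confine}(ii) its action during round $i$ is $\alpha_i+\cO(h^{1/4})$.

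By Lemma \ref{cylinder}, the points $j(x_n)$ are every $M$-th point of a numerical trajectory. By Lemma \ref{frozen}, the steps in between stay within $\cO(h)$ of the exact periodic orbit through $\iota(x_n)$. This proves the assertion up to time $kKMh$, with constants independent of $k$. Finally let $k\to\infty$ and take a limit point of the initial values.
\end{proof}

\section{Examples}
\subsection*{Rectified Pendulum}
Let $H=\frac12p^2+V(q)$ with a periodic, piecewise smooth potential of class $C^1$ whose second derivative jumps by $J_i$ at the points $q_i$ of one period. For $E>\max V$ the rotating orbits with $p>0$ form a kinked family. The period $T(E)=\oint(2E-2V)^{-1/2}\dd q$ has a negative derivative, and
\[
\kappa(E)=2\sum_iJ_i\,\bigl(E-V(q_i)\bigr).
\]
If $\sum J_i\neq0$, this vanishes for at most one energy. If there is a single kink per period, as for
\[
\ddot q=\tfrac2\pi-|\sin q|\,,
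\]
it never vanishes. Any two energies above $\max V$ are then connected by a numerical trajectory once $h$ is small enough, although the exact system is integrable.

\subsection*{Perturbed Central Force}
Let $H=\frac12|p|^2+V(q)$ with $q\in\R^2$ and
\[
V(q)=-\frac1{4|q|^4}+\varepsilon\,q_1q_2|q_2|\,.
\]
For $\varepsilon=0$ the counterclockwise circular orbit of radius $R$ has speed $R^{-2}$, energy $\frac14R^{-4}$, period $2\pi R^3$ and nontrivial multipliers $e^{\pm2\sqrt2\pi}$. On a compact range of radii these orbits persist for small $\varepsilon$, together with (A1) and (A2). The two crossings of $q_2=0$ contribute equally to leading order, and $\kappa=8\varepsilon R^{-3}+\cO(\varepsilon^2)$. Theorem \ref{main} thus applies for every small $\varepsilon\neq0$.

More generally, let an orbit satisfy (A1) and (A2), and let $\phi=0$ be a regular equation of a kink that it crosses. Add $\varepsilon\chi\,\phi|\phi|$ to $H$, where $\chi$ is a standard cutoff function of radius $\varrho$ that equals $1$ near the crossing. The crossing points move by $\cO(\varepsilon\varrho^2)$, so $|\partial\kappa/\partial\varepsilon|=4\,(\mathrm d\phi(X))^2+\cO(\varrho^2)$ at $\varepsilon=0$. This is nonzero for small $\varrho$. In this sense the open condition (A3) is generic.

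\subsection*{Rolling Stone}
Two structures force $\kappa=0$. If $X$ is piecewise linear, then $D^2H[X,X]$ is constant between the crossings by \eqref{primitive}, so its jumps add up to zero. For an oscillation in a one-dimensional potential well, each kink is crossed once in each direction at the same speed, and the two jumps cancel.

The rolling stone of \cite{GHRS}, with $V(q)=\frac12\max(|q|-1,0)^2$, has both structures. It shows that (A3) cannot be omitted from Theorem \ref{main}. Its period is $2\pi+4/\sqrt{2E}$, so (A1) and (A2) hold. Apply the St\"ormer--Verlet method with $h=2\sin(\pi/2k)$ for an integer $k\ge2$. Suppose that the stone enters the right slope, with $q_0\le1<q_1$ and $q_1-q_0<2$. Then
\[
q_n-1=A\sin\bigl((n-\vartheta)\pi/k\bigr)\qquad\text{for }0\le n\le k+1\,,
\]
where $A>0$ and $0\le\vartheta<1$. Hence $q_{k+1}-q_k=-(q_1-q_0)$, and the stone returns to the flat part with exactly its former speed. The left slope is symmetric. Along this sequence of step sizes, which tends to zero, there is no drift at speeds below $2/h$.

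\section{Final Remarks}
Under (A1)--(A3), neither a higher order nor a smaller step size restores the long-time energy behavior that symplectic Runge--Kutta methods have on analytic systems. This supports the use of methods that resolve the kinks or conserve the energy by construction, as proposed in \cite{GHRS}.

Theorem \ref{main} is an existence statement. On a finite time interval the drift persists for an open set of initial values, but we make no claim about typical ones. The exponent $12$ is an upper bound that we do not expect to be sharp. For $d\ge2$ the proof uses hyperbolicity both in Lemma \ref{cylinder} and in Step 3 of Proposition \ref{core}, and it does not cover elliptic orbits. Nor does it decide the balanced case $\kappa=0$, where the last example shows that particular step sizes can prevent the drift.

\begin{thebibliography}{GHRS17}
\bibitem[Ban88]{Bangert} V.~Bangert. Mather sets for twist maps and geodesics on tori. \emph{Dynamics Reported}, 1:1--56, 1988.
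\bibitem[Ber08]{Bernard} P.~Bernard. The dynamics of pseudographs in convex Hamiltonian systems. \emph{J. Amer. Math. Soc.}, 21:615--669, 2008.
\bibitem[BG94]{BG} G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74:1117--1143, 1994.
\bibitem[Boy96]{Boy} P.~Boyland. Dual billiards, twist maps and impact oscillators. \emph{Nonlinearity}, 9:1411--1438, 1996.
\bibitem[Bul86]{Bullett} S.~Bullett. Invariant circles for the piecewise linear standard map. \emph{Comm. Math. Phys.}, 107:241--262, 1986.
\bibitem[CV02]{CV} B.~V. Chirikov and V.~V. Vecheslavov. Fractal diffusion in smooth dynamical systems with virtual invariant curves. arXiv:nlin/0202017, 2002.
\bibitem[GHRS17]{GHRS} A.~Griewank, R.~Hasenfelder, M.~Radons, and T.~Streubel. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745, 2017.
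\bibitem[Her83]{Her} M.~R. Herman. \emph{Sur les courbes invariantes par les diff\'eomorphismes de l'anneau, Vol.~1}. Ast\'erisque 103--104, 1983.
\bibitem[HLW06]{HLW} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, 2nd edition, 2006.
\bibitem[HPS77]{HPS} M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer, 1977.
\bibitem[Hub87]{Hub} A.~Hubacher. Instability of the boundary in the billiard ball problem. \emph{Comm. Math. Phys.}, 108:483--488, 1987.
\bibitem[HW83]{HW} M.~H\'enon and J.~Wisdom. The Benettin--Strelcyn oval billiard revisited. \emph{Physica D}, 8:157--169, 1983.
\bibitem[Kel57]{Keller} J.~B. Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.}, 10:503--510, 1957.
\bibitem[Mat91]{Mather} J.~N. Mather. Variational construction of orbits of twist diffeomorphisms. \emph{J. Amer. Math. Soc.}, 4:207--263, 1991.
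\bibitem[MP85]{MP} R.~S. MacKay and I.~C. Percival. Converse KAM: theory and practice. \emph{Comm. Math. Phys.}, 98:469--512, 1985.
\bibitem[Sha99]{Shang} Z.~Shang. KAM theorem of symplectic algorithms for Hamiltonian systems. \emph{Numer. Math.}, 83:477--496, 1999.
\end{thebibliography}

\end{document}
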